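# Stationary points of the regularized merit function for mixed quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A merit function can guide a descent method only if it has no spurious stationary points. We ask when this holds for the regularized merit function $M_\rho$ of Noor and Noor, given a continuous operator that is strongly monotone with constant $\alpha$ and a continuous skew-symmetric bifunction that is convex in its first argument. If the space is finite-dimensional or the operator is differentiable, then $4\alpha\rho>1$ implies a global Polyak–Łojasiewicz inequality. If $4\alpha\rho<1$, spurious local minimizers can occur, but in finite dimensions the solution can be reached from each of them while the merit stays below $32/27$ times its initial value. The threshold and all the constants in these statements are best possible.

## 1. Introduction

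Merit functions turn variational inequalities into minimization problems. Their use rests on two properties: a small value should force a small error, and a stationary point should be a solution. Fukushima [7] proved the second property for the regularized gap function of a variational inequality with positive definite Jacobian, for every regularization parameter. Nonsmooth operators and gradient inequalities for gap functions of variational inequalities are treated in [9, 11, 14]. The presence of a bifunction makes the matter harder. Mastroeni [10] excluded spurious stationary points for equilibrium problems through a monotonicity condition on the derivatives of the bifunction. Conditions of this kind are compared in [1], and the recent paper [8] notes that minimizing gap functions still requires more than monotonicity. The work closest to ours is that of Bigi and Passacantando [2], who study stationarity and convexity of gap functions, including regularized Minty gap functions, under parametric convexity and monotonicity conditions.

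Noor and Noor [12] introduced a regularized merit function $M_\rho$ for mixed quasivariational inequalities and derived an error bound which is effective when $2\alpha\rho>1$. Their function is a hybrid: the operator is evaluated at the current point, as in [7], while the bifunction is frozen at the test point, as in a Minty gap function. In this paper, we ask whether skew-symmetry of the bifunction is enough to exclude spurious stationary points of $M_\rho$. For an affine operator and $2\alpha\rho\ge1$ it is, because $M_\rho$ is then convex. To our knowledge, the general question has not been considered.

Under the continuity, convexity, and monotonicity hypotheses of Assumption 2.2, the answer depends only on $s=\alpha\rho$.

* If $s>1/4$, and the space is finite-dimensional or the operator is Gâteaux differentiable, then $M_\rho$ satisfies a global Polyak–Łojasiewicz inequality, whose best constant we find (Theorem 3.3).
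* If $s=1/4$, spurious stationary points can occur, but in finite dimensions spurious local minimizers cannot (Theorems 3.4 and 3.6).
* If $s<1/4$, spurious local minimizers can occur. In finite dimensions, the largest factor by which the merit may have to rise on the way to the solution is exactly $32(1-s)^3/(27(1-2s))$ (Theorems 3.5 and 3.6).

No derivative of the bifunction and no Lipschitz constant is needed. Under the same hypotheses, the gap function of [10] can have infinitely many spurious local minimizers for every $\alpha$ and $\rho$ (Example 2.6). We also identify special cases, including mixed variational inequalities, in which the threshold disappears.

## 2. Formulations and basic facts

Let $H$ be a real Hilbert space and $K\subset H$ a closed convex set with more than one point. Given $T:H\to H$ and $\varphi:K\times K\to\mathbb R$, the *mixed quasivariational inequality* asks for $u\in K$ such that
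$$\langle Tu,v-u\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\qquad\forall v\in K.\tag{2.1}$$
If $\varphi(v,u)$ does not depend on $u$, this is a mixed variational inequality. If $\varphi=0$, it is a classical variational inequality.

**Definition 2.1.** The operator $T$ is *strongly monotone* with constant $\alpha>0$ if $\langle Tu-Tv,u-v\rangle\ge\alpha\|u-v\|^2$ for all $u,v\in H$. The bifunction $\varphi$ is *skew-symmetric* if
$$\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0,\qquad\forall u,v\in K.$$

The following hypotheses are in force throughout.

**Assumption 2.2.** The operator $T$ is continuous and strongly monotone with constant $\alpha$. The bifunction $\varphi$ is continuous, skew-symmetric, and convex in its first argument.

Put $F(u,v)=\varphi(v,u)-\varphi(u,u)$. Then $F$ is continuous and
$$F(u,u)=0,\qquad F(u,\cdot)\text{ is convex},\qquad F(u,v)+F(v,u)\le0.\tag{2.2}$$
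Conversely, every continuous $F$ satisfying (2.2) arises in this way, from $\varphi(v,u)=F(u,v)$.

For $\rho>0$, the regularized merit function [12, (3.15)] is
$$M_\rho(u)=\sup_{v\in K}\psi(u,v),\qquad \psi(u,v)=\langle Tu,u-v\rangle+F(v,u)-\frac1{2\rho}\|u-v\|^2,\qquad u\in K.\tag{2.3}$$
It is nonnegative because $\psi(u,u)=0$.

**Definition 2.3.** Write $r_+=\max\{r,0\}$. The *slope* of $M_\rho$ at $u\in K$ is
$$|\nabla M_\rho|(u)=\limsup_{y\to u,\ y\in K\setminus\{u\}}\frac{(M_\rho(u)-M_\rho(y))_+}{\|u-y\|}.$$
The point $u$ is *stationary* if its slope is zero. A stationary point or local minimizer is *spurious* if it does not solve (2.1).

Every local minimizer is stationary. At an interior point of Fréchet differentiability, the slope is the norm of the gradient.

**Remark 2.4.** The problem in [12] contains a further operator $g$. When $g$ is a homeomorphism of $H$ onto itself, the substitution $x=g(u)$ gives (2.1) with the operator $T\circ g^{-1}$, and it preserves local minimizers and paths.

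We do not use the resolvent expression [12, (3.17)], which can differ from (2.3). For $K=\mathbb R$, $Tu=u$, $\varphi(u,v)=uv$, and $\rho=1$, the supremum is attained at $v=u/3$, whereas the resolvent point is $-u$. In general (2.3) is not a concave program. Our results concern the geometry of $M_\rho$, and not the cost of evaluating it.

We use the notation
$$s=\alpha\rho,\qquad \theta_0(s)=2s-1+(1-s)_+^2,\qquad \theta(s)=2s-1+\frac{32}{27}(1-s)_+^3.$$
For $s\le1$, these formulas read
$$\theta_0(s)=s^2,\qquad \theta(s)=\frac{(4s-1)^2(5-2s)}{27}.\tag{2.4}$$
Replacing $(T,\varphi,\rho)$ by $(\rho T,\rho\varphi,1)$ leaves the solutions unchanged and multiplies the merit function by $\rho$. In all proofs we therefore take $\rho=1$ and $\alpha=s$, and we write $M=M_1$.

We need a form of Minty's argument (compare [3]). Let $u,v_1,\dots,v_n\in K$, let $\lambda_i\ge0$ with $\sum\lambda_i=1$, and let $z=(1-t)u+t\sum\lambda_iv_i$ with $0\le t\le1$. Convexity gives $0=F(z,z)\le(1-t)F(z,u)+t\sum\lambda_iF(z,v_i)$. Hence, by (2.2),
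$$t\sum_i\lambda_iF(v_i,z)\le(1-t)F(z,u).\tag{2.5}$$

**Lemma 2.5.** (a) *Each $u\in K$ has a neighborhood in $K$ on which the supremum in (2.3) is finite and may be restricted to a fixed bounded set. If $\dim H<\infty$, then $M_\rho$ is continuous on $K$.*

(b) *Problem (2.1) has a unique solution $\bar u$. Moreover, $M_\rho(\bar u)=0$ and*
$$M_\rho(u)\ge\frac{\theta_0(s)}{2\rho}\|u-\bar u\|^2,\qquad\forall u\in K.\tag{2.6}$$

*Proof.* (a) Choose $r>0$ such that $T$ is bounded on the ball $\|y-u\|\le r$, and $F(y,z)\ge-1$ for all $y,z\in K$ with $\|y-u\|\le r$ and $\|z-y\|\le r$. For such $y$, convexity gives
$$F(v,y)\le-F(y,v)\le1+\|v-y\|/r,\qquad\forall v\in K.\tag{2.7}$$
Thus $\psi(y,v)$ is bounded above, and it is negative for $v$ outside a fixed ball. In finite dimensions, $M$ is therefore locally the maximum of a continuous function over a fixed compact set.

(b) If a continuous $f:K\times K\to\mathbb R$ satisfies (2.2), then some $z\in K$ satisfies $f(z,v)+\langle z,v-z\rangle\ge0$ for all $v\in K$; see [3] and [5, Lemma 2.12]. The choice $f(z,v)=s^{-1}\{\langle Tz-sz,v-z\rangle+F(z,v)\}$ gives a solution $\bar u$. Every solution satisfies
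$$\psi(\bar u,v)\le\langle T\bar u,\bar u-v\rangle-F(\bar u,v)\le0,$$
so $M$ vanishes at every solution.

For (2.6) we test along a segment, as is done for variational inequalities in [13]. Put $e=u-\bar u$ and $z=u-te$, where $0<t<1$. By (2.1), $F(\bar u,z)\ge-(1-t)\langle T\bar u,e\rangle$. Then (2.5) gives $F(z,u)\ge-t\langle T\bar u,e\rangle$, and so
$$M(u)\ge\psi(u,z)\ge(st-t^2/2)\|e\|^2.$$
The supremum over $t$ gives (2.6), which also implies uniqueness. ∎

The next example shows that Assumption 2.2 gives no control over the local minimizers of the more familiar merit functions.

**Example 2.6.** Let $K=\mathbb R$, $Tu=\alpha u$, and $F(u,v)=u(v-u)+\frac12(v-u)^2\sin^2u$. Then (2.2) holds. The gap function of [10] is obtained by writing $-F(u,v)$ in place of $F(v,u)$ in (2.3). This function and the residue vector [12, (3.2)] are, respectively,
$$\frac{\rho(\alpha+1)^2u^2}{2(1+\rho\sin^2u)},\qquad\frac{\rho(\alpha+1)u}{1+\rho\sin^2u}.$$
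For every large integer $n$, both are smaller at $(n+\frac12)\pi$ than at $n\pi$ and $(n+1)\pi$. Both therefore have infinitely many spurious local minimizers, whatever $\alpha$ and $\rho$ may be.

## 3. Main results

The supremum in (2.3) may be attained at many points or at none, so there is no evident descent direction. We instead estimate averages of $\psi$ and then obtain better points from fixed-point theorems. The following definition and the two lemmas are stated for $\rho=1$.

Let $0<\tau\le1$. We call $(a,b)\in\mathbb R^2$ a *$\tau$-admissible* pair if
$$\sum_i\lambda_i\psi(y,v_i)+\frac b{2\tau}\|y-u\|^2\le(1-\tau a)M(u)\tag{3.1}$$
whenever $u,v_1,\dots,v_n\in K$, $\lambda_i\ge0$, $\sum\lambda_i=1$, and $y=(1-\tau)u+\tau\sum\lambda_iv_i$.

**Lemma 3.1.** *For $0<\tau\le t\le1$, the numbers*
$$a(t)=\frac{2t-1}{t^2},\qquad b(t,\tau)=t+\frac1t-3+2s+(1-2s)\tau\tag{3.2}$$
*form a $\tau$-admissible pair. Moreover,*
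$$\max_{0<t\le1}a(t)\,b(t,0)=\theta(s).\tag{3.3}$$
*The maximum is attained at $t_s=3/(7-4s)$ if $s<1$, and at $t_s=1$ if $s\ge1$.*

*Proof.* Put
$$\bar v=\sum\lambda_iv_i,\qquad e=u-\bar v,\qquad V=\sum\lambda_i\|v_i-\bar v\|^2,\qquad z_r=u-re.$$
Then $y=z_\tau$ and $\sum\lambda_i\|z_r-v_i\|^2=(1-r)^2\|e\|^2+V$. The function
$$k(r)=(1-r)\langle Tu,e\rangle+\sum\lambda_iF(v_i,z_r)$$
is convex on $[0,1]$. Averaging the inequalities $\psi(u,v_i)\le M(u)$ gives
$$k(0)\le M(u)+\tfrac12(\|e\|^2+V).\tag{3.4}$$
The point $z_t$ also competes in the supremum defining $M(u)$. Together with (2.5), this gives
$$t\,k(t)\le(1-t)\{t\langle Tu,e\rangle+F(z_t,u)\}\le(1-t)\{M(u)+\tfrac12t^2\|e\|^2\}.\tag{3.5}$$
Strong monotonicity gives $\langle Ty,e\rangle\le\langle Tu,e\rangle-s\tau\|e\|^2$, so
$$\sum\lambda_i\psi(y,v_i)\le k(\tau)-s\tau(1-\tau)\|e\|^2-\tfrac12\{(1-\tau)^2\|e\|^2+V\}.\tag{3.6}$$
Insert $k(\tau)\le(1-\tau/t)k(0)+(\tau/t)k(t)$ in (3.6), and apply (3.4) and (3.5). In the resulting bound, the coefficient of $V$ is $-\tau/(2t)<0$. The coefficients of $M(u)$ and $\|e\|^2/2$ are, respectively,
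$$1-\frac\tau t+\frac{\tau(1-t)}{t^2}=1-\tau a(t),$$
$$1-\frac\tau t+\tau(1-t)-2s\tau(1-\tau)-(1-\tau)^2=-\tau b(t,\tau).$$
Since $\|y-u\|=\tau\|e\|$, inequality (3.1) follows.

Finally, with $r=1/t\ge1$, the product $a(t)b(t,0)$ equals
$$P(r)=(2-r)\bigl(r^2+(2s-3)r+1\bigr),\qquad\text{and}\qquad P'(r)=(r-1)(7-4s-3r).$$
The maximum on $[1,\infty)$ is thus attained at $r=\max\{1,(7-4s)/3\}$, where $P=\theta(s)$. ∎

To pass from averages to the supremum, we use Fan's lemma [6, Lemma 1]. Suppose that a closed set $C(x)$ is assigned to each point $x$ of a subset of a Hausdorff topological vector space. If one of these sets is compact, and $\operatorname{conv}\{x_1,\dots,x_n\}\subset\bigcup_i C(x_i)$ for every finite family, then the sets $C(x)$ have a common point.

**Lemma 3.2.** *Let $u\in K$ and $0<\tau\le1/3$. If $\dim H<\infty$, there is $y_\tau\in K$ such that*
$$M(y_\tau)+\frac b{2\tau}\|y_\tau-u\|^2\le(1-\tau a)M(u)\tag{3.7}$$
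*for every $\tau$-admissible pair $(a,b)$. If $H$ is arbitrary and $T$ is affine, there is $y_\tau\in K$ satisfying (3.7) for every $\tau$-admissible pair with $b\ge\tau$. In both cases, $\|y_\tau-u\|^2\le12\tau M(u)$.*

*Proof.* Let $\mathcal A$ be the set of pairs in question. It contains $(-3,1/3)$, since $a(1/3)=-3$ and $b(1/3,\tau)\ge1/3\ge\tau$. To the point $(1-\tau)u+\tau v$, where $v\in K$, assign the set
$$C_v=\Bigl\{y\in K:\ \psi(y,v)+\frac b{2\tau}\|y-u\|^2\le(1-\tau a)M(u)\ \text{ for all }(a,b)\in\mathcal A\Bigr\}.$$
If $y=(1-\tau)u+\tau\sum\lambda_iv_i$ and the index $j$ minimizes $\psi(y,v_j)$, then $y\in C_{v_j}$ by (3.1). This is the covering condition of Fan's lemma.

The sets $C_v$ are closed. If $T$ is affine, the function
$$y\mapsto\psi(y,v)+\tfrac12\|y-u\|^2\tag{3.8}$$
is convex. The restriction $b\ge\tau$ then makes $C_v$ convex. In both cases, therefore, $C_v$ is weakly closed.

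For $v=u$ and any $T$ satisfying Assumption 2.2, the function (3.8) is at least
$$s\|y-u\|^2+\langle Tu,y-u\rangle+F(u,y),$$
which is coercive by (2.7). Since $(-3,1/3)\in\mathcal A$, the set $C_u$ is bounded, and hence weakly compact.

Fan's lemma gives $y_\tau\in\bigcap_vC_v$, and this point satisfies (3.7). Taking the pair $(-3,1/3)$ and using $M(y_\tau)\ge0$, we obtain $\|y_\tau-u\|^2\le6\tau(1+3\tau)M(u)\le12\tau M(u)$. ∎

We can now treat the range above the threshold.

**Theorem 3.3.** *Let Assumption 2.2 hold, let $s=\alpha\rho>1/4$, and let $u\in K$. If $\dim H<\infty$, or if $T$ is Gâteaux differentiable at $u$, then*
$$|\nabla M_\rho|(u)^2\ge\frac{2\theta(s)}\rho\,M_\rho(u),\tag{3.9}$$
*and consequently*
$$\|u-\bar u\|\le\frac{\rho}{\sqrt{\theta(s)\theta_0(s)}}\,|\nabla M_\rho|(u).\tag{3.10}$$
*In particular, $u$ is stationary if and only if it solves (2.1).*

*Proof.* We may assume that $M(u)>0$. Put $a=a(t_s)$ and $b_\tau=b(t_s,\tau)$. Since $s>1/4$, we have $t_s>1/2$, and so $a>0$. Also $ab_0=\theta(s)>0$, so $b_\tau>\tau$ for all small $\tau$.

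Suppose that $\dim H<\infty$. By Lemma 3.2 and the inequality between the arithmetic and geometric means,
$$M(u)-M(y_\tau)\ge\tau aM(u)+\frac{b_\tau}{2\tau}\|y_\tau-u\|^2\ge\sqrt{2ab_\tau M(u)}\,\|y_\tau-u\|.$$
The middle expression is positive, so $y_\tau\ne u$. Since $y_\tau\to u$ as $\tau\to0$, we obtain (3.9).

Suppose next that $T$ has a Gâteaux derivative $T'(u)$, which is a bounded linear operator. The affine operator $\widetilde Ty=Tu+T'(u)(y-u)$ is strongly monotone with constant $s$. Its merit function $\widetilde M$ satisfies $\widetilde M(u)=M(u)$. Fix a small $\tau$, and let $y$ be the point given by Lemma 3.2 for $\widetilde T$. As before, $y\ne u$.

The function $\widetilde M+\frac12\|\cdot-u\|^2$ is convex, being a supremum of the convex functions (3.8). For $u_r=u+r(y-u)$ and $0<r\le1$, it follows that
$$\begin{aligned}M(u)-\widetilde M(u_r)&\ge r\Bigl\{M(u)-\widetilde M(y)-\tfrac12\|y-u\|^2\Bigr\}\\&\ge r\Bigl\{\tau aM(u)+\frac{b_\tau-\tau}{2\tau}\|y-u\|^2\Bigr\}\ge\sqrt{2a(b_\tau-\tau)M(u)}\,\|u_r-u\|.\end{aligned}$$
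By Lemma 2.5(a), the suprema defining $M(u_r)$ and $\widetilde M(u_r)$ may be taken over one fixed bounded set when $r$ is small. Therefore
$$|M(u_r)-\widetilde M(u_r)|=O(\|Tu_r-\widetilde Tu_r\|)=o(r).$$
Letting $r\to0$ and then $\tau\to0$ proves (3.9). Inequality (3.10) follows from (3.9) and (2.6). ∎

At the threshold the constant $\theta(s)$ vanishes, but a decrease of second order remains.

**Theorem 3.4.** *Let Assumption 2.2 hold, with $\dim H<\infty$ and $\alpha\rho=1/4$. Then $\bar u$ is the only local minimizer of $M_\rho$ on $K$.*

*Proof.* Let $u\ne\bar u$, so that $M(u)>0$, and take $y_\tau$ from Lemma 3.2. The pair (3.2) with $t=1$ has $a=1$, so (3.7) excludes $y_\tau=u$. The pair with $t=1/2$ is $(0,\tau/2)$, and it gives
$$M(y_\tau)\le M(u)-\tfrac14\|y_\tau-u\|^2<M(u).$$
Since $y_\tau\to u$, the point $u$ is not a local minimizer. ∎

Below the threshold, we bound the height of the barrier between an arbitrary point and the solution. We use Browder's continuation theorem [4]: if $Q$ is a nonempty compact convex subset of a Euclidean space and $f:[0,\tau_1]\times Q\to Q$ is continuous, then the set $\{(\tau,y):f(\tau,y)=y\}$ has a connected subset which meets both $\{0\}\times Q$ and $\{\tau_1\}\times Q$.

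**Theorem 3.5.** *Let Assumption 2.2 hold, with $\dim H<\infty$ and $0<s=\alpha\rho\le1/4$. Put*
$$\kappa(s)=1+\frac{\theta(s)}{1-2s}=\frac{32(1-s)^3}{27(1-2s)}.\tag{3.11}$$
*For every $u\in K$ and $\varepsilon>0$, there is a polygonal path in $K$ from $u$ to $\bar u$ along which*
$$M_\rho<\kappa(s)M_\rho(u)+\varepsilon.$$
*The function $\kappa$ decreases strictly from $32/27$ to $1$ on $[0,1/4]$.*

*Proof.* The last assertion follows by differentiation. Put $\tau_1=1/(2-2s)<1$. For $0<\tau\le\tau_1$,
$$b(\tau,\tau)=(1-\tau)\Bigl(\frac1\tau-2+2s\Bigr)\ge0,\qquad b(1,\tau)=-(1-2s)(1-\tau)<0.$$
Hence $b(t,\tau)=0$ for some $t\in[\tau,1]$. This equation says that $\tau=-b(t,0)/(1-2s)$. For this $t$, (3.3) gives
$$1-\tau a(t)=1+\frac{a(t)b(t,0)}{1-2s}\le\kappa(s).\tag{3.12}$$
For $\tau=\tau_1$ we may take $t=\tau_1$, and then
$$1-\tau_1a(\tau_1)=1-2s.\tag{3.13}$$

Let $\ell=\kappa(s)M(u)+\varepsilon$, and let $\Omega$ be the connected component of $\{y\in K:M(y)<\ell\}$ that contains $u$. Since $M$ is continuous and $K$ is convex, $\Omega$ is polygonally connected. By (2.6), the sets $C=\{y\in K:M(y)\le\ell\}$ and $\{y\in\Omega:M(y)\le M(u)\}$ are compact. Thus $M$ attains its minimum over $\Omega$ at some point $w$. It suffices to prove that $M(w)=0$.

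Suppose that $M(w)>0$, and choose $0<\delta<\min\{\varepsilon,2sM(w)\}$. By compactness, there are $v_1,\dots,v_n\in K$ such that $h(y)=\max_i\psi(y,v_i)$ satisfies $h\ge M-\delta/2$ on $C$. For $y\in K$, let the weights $\lambda_i(y)$ have sum one and be proportional to $(\psi(y,v_i)-h(y)+\delta/2)_+$. These weights are continuous, and
$$\sum_i\lambda_i(y)\psi(y,v_i)\ge M(y)-\delta,\qquad\forall y\in C.\tag{3.14}$$
Apply Browder's theorem to
$$Q=\operatorname{conv}\{w,v_1,\dots,v_n\},\qquad f(\tau,y)=(1-\tau)w+\tau\sum_i\lambda_i(y)v_i.$$
Let $\Gamma$ be the resulting connected set, and let $Y$ be its projection to $Q$. Then $Y$ is connected and contains $w$, the only fixed point for $\tau=0$.

If $(\tau,y)\in\Gamma$, $\tau>0$, and $y\in C$, then Lemma 3.1 at the point $w$, together with (3.12) and (3.14), gives
$$M(y)\le\kappa(s)M(w)+\delta<\ell.$$
Thus $M$ does not take the value $\ell$ on $Y$. By connectedness, $M<\ell$ on $Y$, and so $Y\subset\Omega$. Now take $(\tau_1,y)\in\Gamma$. Using (3.13) in place of (3.12), we find
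$$M(y)\le(1-2s)M(w)+\delta<M(w).$$
This contradicts the choice of $w$. ∎

Examples on the real line show that none of the numbers $1/4$, $\theta(s)$, and $\kappa(s)$ can be improved.

**Theorem 3.6.** *For all $\alpha,\rho>0$, there is a problem satisfying Assumption 2.2, with $H=\mathbb R$ and $T$ affine of slope $\alpha$, and there is a point $w\in K$, $w\ne\bar u$, with the following properties.*

(a) *If $s\ge1/4$, equality holds in (3.9) at $w$. In particular, for $s=1/4$ the point $w$ is a spurious stationary point.*

(b) *If $s<1/4$, then $w$ is a strict local minimizer of $M_\rho$, and every path from $w$ to $\bar u$ contains a point at which $M_\rho\ge\kappa(s)M_\rho(w)$.*

*Proof.* For $s\ge1$, take $K=[0,\infty)$, $Ty=sy$, and $\varphi=0$. Then $M(y)=(s-\frac12)y^2$, and equality holds in (3.9) at every point.

For $0<s<1$, take $K=\mathbb R$ and put $p=1-s$, $q=16p^2/3$, and $c=pq$. Define
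$$Ty=sy+q,\qquad A(x)=-\frac c{\max\{x,c/6\}},\qquad F(x,y)=\max\{A(x)(y-x),\,-c-6|x|\}.\tag{3.15}$$
The function $A$ is continuous and nondecreasing, with $-6\le A<0$ and $yA(y)\ge-c$ for all $y$. The function $F$ is continuous, convex in $y$, and zero on the diagonal. The sum $F(x,y)+F(y,x)$ is the largest of four terms. One of them is $-2c-6|x|-6|y|<0$. The others are
$$(A(x)-A(y))(y-x)\le0,\qquad\{-c-yA(y)\}+\{xA(y)-6|x|\}\le0,$$
and the last expression with $x$ and $y$ interchanged. Hence (2.2) holds.

Let $w=3+4p$. Then
$$Tw=3+p+\tfrac43p^2\in(0,6),\qquad 0<w-Tw<3.$$
The function $\psi(w,\cdot)$ is the maximum of
$$\psi_1(x)=(Tw)(w-x)-c-6|x|-\tfrac12(w-x)^2$$
and
$$\psi_2(x)=(Tw+A(x))(w-x)-\tfrac12(w-x)^2.$$
The concave function $\psi_1$ has its maximum at $0$, because $|w-Tw|<6$. The function $\psi_2$ is negative for $x\le c/6$. For $x\ge c/6$ it is concave, and its derivative $cw/x^2-Tw+w-x$ vanishes at $x=4p$. Substitution gives $\psi_1(0)=\psi_2(4p)=\frac92+3p$. Therefore
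$$M(w)=\tfrac32(5-2s)>0.$$

Testing (2.3) with $v=0$ and $v=4p$ shows that $M$ lies above the two quadratics
$$m_1(y)=(s-\tfrac12)y^2+qy-c,\qquad m_2(y)=(Ty-\tfrac43p^2)(y-4p)-\tfrac12(y-4p)^2.$$
Both agree with $M$ at $w$, and
$$m_1'(w)=\tfrac13(4s-1)(5-2s),\qquad m_2'(w)=1+2s.$$
By (2.4), $m_1'(w)^2=2\theta(s)M(w)$.

(a) Since $m_1$ touches $M$ from below at $w$, we have $|\nabla M|(w)^2\le m_1'(w)^2=2\theta(s)M(w)$. The reverse inequality is Theorem 3.3 for $s>1/4$, and it is trivial for $s=1/4$.

(b) Here $m_1'(w)<0<m_2'(w)$. Thus $w$ is a strict local minimizer of $\max\{m_1,m_2\}$, and hence of $M$. The concave quadratic $m_1$ has its maximum at $y_0=q/(1-2s)<w$, and
$$M(y_0)\ge m_1(y_0)=M(w)+\frac{m_1'(w)^2}{2(1-2s)}=\kappa(s)M(w).$$
Since $F(x,y)\ge A(x)(y-x)$, the zero of the increasing function $T+A$ solves (2.1). As $(T+A)(p)=sp>0$, we have $\bar u<p<q<y_0<w$. Every path from $w$ to $\bar u$ therefore passes through $y_0$. ∎

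**Remark 3.7.** For $s<1/4$, spurious local minimizers also occur with $C^\infty$ data. Given $\eta>0$, let $A_\eta(x)$ be the average of $A(x+r)$ against a smooth probability density supported in $0\le r\le\eta$. Let $\omega$ be a smooth convex function with $\omega(r)=r$ for $r\ge0$ and $r_+-\eta\le\omega(r)\le r_+$ for all $r$. Put
$$\beta(x)=-c-6\sqrt{x^2+\eta^2},\qquad F_\eta(x,y)=\beta(x)+\omega\bigl(A_\eta(x)(y-x)-\beta(x)\bigr).$$
The function $A_\eta$ is nondecreasing, $A\le A_\eta<0$, and $F_\eta(x,y)\le\max\{A_\eta(x)(y-x),\beta(x)\}$. The verification of (2.2) thus applies again. Moreover, $F_\eta(x,y)\le6|y-x|$, and $F_\eta\to F$ locally uniformly as $\eta\to0$. The merit functions therefore converge locally uniformly. For small $\eta$, they have a local minimizer near $w$ with a positive value.

We end with the special cases in which no threshold is needed. Consider the condition
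$$F(u+r(v-u),u)\ge rF(v,u),\qquad\forall u,v\in K,\ 0\le r\le1.\tag{3.16}$$
It holds if $F$ is concave in its first argument. It also holds for $\varphi(u,v)=\langle Sv,u\rangle+f(u)$, where $S$ is monotone and $f$ is convex. Indeed, for $z=u+r(v-u)$ we have $\langle Sz,u-v\rangle\ge\langle Sv,u-v\rangle$ and $f(u)-f(z)\ge r(f(u)-f(v))$. In particular, (3.16) covers mixed variational inequalities and continuous bilinear skew-symmetric bifunctions.

**Theorem 3.8.** *Let Assumption 2.2 and (3.16) hold, and let $u\in K$. If $\dim H<\infty$, or if $T$ is Gâteaux differentiable at $u$, then for every $\rho>0$,*
$$|\nabla M_\rho|(u)^2\ge\frac{2\theta_0(s)}\rho\,M_\rho(u).$$

*Proof.* For $s\ge1$ this is Theorem 3.3. Let $s<1$, use the notation from the proof of Lemma 3.1, and put $r=1-\tau+s\tau\in(0,1]$. Averaging the inequalities $\psi(u,u+r(v_i-u))\le M(u)$ and using (3.16), we obtain
$$k(0)\le\frac{M(u)}r+\frac r2(\|e\|^2+V).$$
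By (3.5), $k(1)\le0$, and hence $k(\tau)\le(1-\tau)k(0)$. Now (3.6) gives
$$\sum_i\lambda_i\psi(y,v_i)\le\frac{1-\tau}rM(u)-\frac{s\tau(1-\tau)}2\|e\|^2.$$
Since $(1-\tau)/r=1-s\tau/r\le1-s\tau$, the pair $(s,s(1-\tau))$ is $\tau$-admissible. This holds for the linearization $\widetilde T$ as well as for $T$. The proof of Theorem 3.3 therefore applies with $a=s$ and $b_\tau=s(1-\tau)$, and it gives the constant $ab_0=s^2=\theta_0(s)$. ∎

For $\varphi=0$, Theorem 3.8 contains the strongly monotone case of Fukushima's result on stationary points [7]. The threshold $4\alpha\rho=1$ is thus caused by the dependence of the bifunction on its second argument.
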